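# The Complexity of Training Transformers for Next-token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for next-token prediction (NTP) often start from a realizable dataset, one whose loss can be driven to zero, and describe it by order relations among tokens. This paper determines what realizability alone implies for a one-layer softmax transformer with orthonormal embeddings and any fixed number $H\ge1$ of heads. We first prove that deciding realizability is complete for the existential theory of the reals, even for sentences of at most $4H+4$ tokens. Hence no efficiently checkable order structure characterizes it unless $\mathsf{NP}=\exists\mathbb R$. We then construct realizable corpora over $K$ tokens on which every training method with bounded steps stays at *constant* loss for a *doubly exponential* number of iterations, of order $2^{2^{K^{1/3}}}$. Doubly exponential weights always suffice, and one additional head fits the same corpora with weights of constant size. Finally, approximate training remains NP-hard when a solution with small weights is promised. The proofs compile planar line configurations into short sentences and recover them from any fitted transformer through a finite-difference identity.

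## 1 Introduction

Large language models are transformers (Vaswani et al., 2017) trained to predict the next token. The theory of this training has concentrated on a single attention layer, where the roles of the key-query and output-value matrices can be separated.

Huang, Liang and Yang (2024) gave a non-asymptotic analysis of this model. They argued that a dataset whose loss can approach zero should have two features: a *collocation*, which assigns a successor to each token, and *query-dependent partial orders*, which select the token whose successor is predicted. Under this structure and further technical conditions, they proved that two-stage normalized gradient descent converges at a linear rate. The passage from realizability to structure is informal, and it leaves a basic question open:

*Which NTP datasets can a one-layer transformer fit?*

The scope of the convergence theory depends on the answer, which raises a second question:

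*If a dataset can be fitted, how long can fitting it take?*

We answer both questions in the worst case, for the model of Huang et al. and for its extension to any fixed number $H$ of heads. Our contributions are as follows.

- **Realizability is $\exists\mathbb R$-complete (Theorem 1).** It is as hard as solving arbitrary systems of polynomial equations and inequalities over the reals. This holds for corpora that have a collocation and contain every prefix of every sentence. For one head, sentences of eight tokens suffice. For general one-head datasets we find the threshold in context length: orders characterize realizability at length two, and the problem is $\exists\mathbb R$-complete at length three (Theorem 2).

- **Convergence can take doubly exponential time (Theorem 3).** On some realizable corpora over $K$ tokens, reaching a fixed constant loss requires weights of size $2^{2^{K^{1/3}}}$. The resulting iteration bound applies to every method with bounded steps. Doubly exponential weights are also always enough (Proposition 2). On the same corpora, $H+1$ heads attain margin one with weights of constant size.

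- **Small solutions are also hard to find (Theorem 4).** It is NP-hard to distinguish corpora fitted by weights of linear size from corpora on which every transformer fails on a constant fraction of the samples.

## 2 Related Work

Positive results on training attention use structure in the data or in the output layer. Tarzanagh et al. (2023) related attention to max-margin token selection. For NTP, Li et al. (2024) and Ildiz et al. (2024) obtained a convex problem by fixing an output layer aligned with the embeddings. Zhang et al. (2026) trained both matrices on Gaussian inputs for a class of teachers. Our corpora lie outside the class analyzed by Huang et al. (2024), so we do not contradict their convergence theorems. We show that realizability cannot replace their structural assumption.

Training neural networks is NP-hard (Blum and Rivest, 1992). Abrahamsen et al. (2021) and Bertschinger et al. (2023) proved $\exists\mathbb R$-completeness for feed-forward networks that must match real-valued targets exactly. These are the closest results to Theorem 1. In our problem the inputs and targets are discrete tokens, and only the largest logit matters. For transformers, Chen and Li (2024) gave learning lower bounds for a growing number of heads. The preprint arXiv:2612.13731 proves NP-completeness of fitting a block with frozen attention, where the hardness comes from a ReLU layer. The preprint arXiv:2612.21913 encodes real equations in exact output conditions on attention heads. To our knowledge, neither the complexity of NTP realizability nor a doubly exponential lower bound on its training time was known.

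We use several existing ideas. The underlying hard problem is due to Mnëv (1988) and Shor (1991), and our order systems are partial versions of allowable sequences (see Hoffmann and Merckx, 2018). Goodman et al. (1989) used repeated squaring to force large coordinates in planar configurations. Graphs that stay deep after edge deletions appear in Schnitger (1983) and Guruswami et al. (2008). Hsu (2026) treats a sum of heads as a rational function of low degree to prove expressivity bounds. Our last reduction passes through betweenness constraints, as in Chor and Sudan (1998).

## 3 Problem Setup

**Notations.** We write $v[k]$ for a coordinate of $v$ and $\phi$ for the softmax function. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $H$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real feasibility of integer polynomial equations and inequalities. It contains $\mathsf{NP}$.

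**Next-token prediction.** The vocabulary $\mathcal V$ consists of $K$ orthonormal tokens, which we identify with the standard basis of $\mathbb R^K$. A *dataset* is a multiset of samples $(X,y)$, with a context $X=[x_1,\dots,x_L]$ and a next token $y$. A *corpus* is a multiset of sentences. Its dataset contains every nonempty proper prefix of every sentence, paired with the following token. A corpus *has a collocation* if each token begins exactly one distinct sentence and the map from first tokens to second tokens is a bijection.

**One-layer transformer.** With parameters $\theta=(W_{\rm ov}^h,W_{\rm kq}^h)_{h\le H}$, the model predicts the distribution $\phi(z_\theta(X))$, where
$$z_\theta(X)=\sum_{h=1}^H W_{\rm ov}^hX\,\phi(X^\top W_{\rm kq}^hx_L).$$
For $H=1$ this is the model of Huang et al. (2024).

**Reparameterization.** Define the *values* $v_x^h=W_{\rm ov}^hx$ and the *attention weights* $u^h_{x,p}=\exp(x^\top W^h_{\rm kq}p)$. These are arbitrary vectors and arbitrary positive numbers, and
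$$z_\theta(X)=\sum_{h=1}^H\frac{\sum_{i}u^h_{x_i,x_L}v^h_{x_i}}{\sum_i u^h_{x_i,x_L}}.\tag{1}$$
We put $\|\theta\|_{\rm ov}=\max_{h,x,k}|v^h_x[k]|$.

**Cross-entropy loss.** The loss $\mathcal L(\theta)$ is the average of $-\log\phi(z_\theta(X))[y]$ over the dataset. The *margin* of a sample is $z_\theta(X)[y]-\max_{k\ne y}z_\theta(X)[k]$. A sample of margin $\gamma$ has loss between $\log(1+e^{-\gamma})$ and $Ke^{-\gamma}$.

A dataset is *$H$-realizable* if $\inf_\theta\mathcal L(\theta)=0$ over $H$-head models. Since the values can be rescaled, this holds exactly when some $\theta$ gives every sample a positive margin.

## 4 Realizable Training Datasets

We first show that a corpus can impose a geometric condition on a family of query-dependent orders. We then derive the complexity of realizability.

### 4.1 Order Systems

**Definition 1.** An *order system* consists of a set of labels, a set of queries, and constraints $y\succ_q y'$, where $q$ is a query and $y\ne y'$ are labels. Every label and query occurs in some constraint. A *drawing* assigns an affine function $\ell_y:\mathbb R\to\mathbb R$ to each label and a number $t_q$ to each query. The *gap* of $y\succ_qy'$ is $\ell_y(t_q)-\ell_{y'}(t_q)$. The system is *drawable* if some drawing makes all gaps positive.

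**Example 1.** Take queries $q_1,q_2,q_3$ and labels $y_i,y_i'$ for $i\le3$. Require $y_i\succ y_i'$ under $q_i$, and the reverse under the other two queries. Each query carries a valid partial order. But two distinct lines cross at most once, so each $t_{q_i}$ must lie strictly to one side of the other two. The system is not drawable.

The next proposition is our main tool.

**Proposition 1.** *Fix $H\ge1$. From an order system with $N$ constraints one can construct in polynomial time a corpus $\mathcal C_0\cup\bigcup_e\mathcal C_e$ with a collocation and $\Theta(N)$ tokens. Here $\mathcal C_0$ has $O(N)$ sentences of length two, and each constraint $e$ has a set $\mathcal C_e$ of $O(1)$ sentences of length at most $4H+4$. The following hold.*

1. *Suppose a drawing has all gaps at least $1$, all $t_q\in[\frac14,\frac34]$, and all $|\ell_y|\le M$ on $[0,1]$, where $M\ge1$. Then some $H$-head model has all margins at least $1$, $\|\theta\|_{\rm ov}=O(M)$, and key-query entries $O(1)$.*
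2. *Given any $H$-head model $\theta$ and $\gamma>0$, call $e$* good *if all samples of $\mathcal C_e$ have margin at least $\gamma$. There is a drawing in which every good constraint has gap in $[\gamma,\,2H\|\theta\|_{\rm ov}]$.*
3. *Some $(H+1)$-head model with all entries $O(1)$ has all margins at least $1$.*

Any drawing with positive gaps can be normalized as in part 1. Thus the corpus is $H$-realizable if and only if the order system is drawable.

### 4.2 Complexity of Realizability

**Theorem 1.** *For every fixed $H\ge1$, deciding whether a dataset is $H$-realizable is $\exists\mathbb R$-complete. It remains so for corpora that have a collocation and sentences of at most $4H+4$ tokens.*

Unless $\mathsf{NP}=\exists\mathbb R$, realizable corpora therefore have no polynomial-size certificates that can be checked in polynomial time. This excludes any efficiently checkable characterization by orders or graphs on the vocabulary.

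The difficulty comes from the interaction of the two matrices. For $H=1$, clearing the denominator in (1) makes the positive-margin conditions linear in $u$ for fixed $v$, and linear in $v$ for fixed $u$. Each layer alone is a linear program.

For datasets that need not contain all prefixes, we can locate the context length at which orders stop being enough.

**Theorem 2.** *Let $H=1$, and consider datasets that assign one next token to each of their contexts.*

1. *If all contexts have length at most two, realizability is equivalent to the existence of total orders $>_x$ on $\mathcal V$, one for each token $x$, with the following property: for no sample $(X,y)$ is there a token $k$ with $k>_xy$ for all $x$ in $X$. In particular, the problem is in $\mathsf{NP}$.*
2. *For contexts of length three, realizability is $\exists\mathbb R$-complete.*

## 5 Convergence of Training

### 5.1 Doubly Exponential Training Time

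The following lower bound needs no complexity assumption.

**Theorem 3.** *For every $H\ge1$ there is $c>0$ with the following property. For infinitely many $K$, there is a corpus over $K$ tokens, with a collocation and $O(K\log K)$ sentences of length at most $4H+4$, such that:*

1. *the corpus is $H$-realizable;*
2. *every $H$-head model with $\mathcal L(\theta)\le c$ has $\|\theta\|_{\rm ov}\ge2^{2^{K^{1/3}}}$;*
3. *some $(H+1)$-head model with entries $O(1)$ has all margins at least $1$.*

The constant $c$ is independent of $K$. The bound thus applies even to models that give up on a small constant fraction of the samples.

**Corollary 1.** *Suppose a method for training $H$ heads starts with $\|\theta\|_{\rm ov}\le\eta$ and changes each entry of each $W^h_{\rm ov}$ by at most $\eta$ per iteration. On the realizable corpora of Theorem 3,*
$$\mathcal L(\theta^{(t)})>c\qquad\text{whenever}\qquad t+1<2^{2^{K^{1/3}}}/\eta .$$

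This follows from $\|\theta^{(t)}\|_{\rm ov}\le(t+1)\eta$. It covers normalized gradient descent and sign descent with step size at most $\eta$. It also covers gradient descent and its stochastic version, because each partial derivative with respect to a value lies in $[-1,1]$. The layers may be trained jointly or in stages, and the key-query updates are unrestricted.

Two exponentials is the right order of growth for the weights.

**Proposition 2.** *If a dataset of encoding length $S\ge K$ is $H$-realizable, then for every $\epsilon\in(0,1)$ some $H$-head model has $\mathcal L(\theta)\le\epsilon$ and $\|\theta\|_{\rm ov}\le2^{2^{\mathrm{poly}(S)}}\log(K/\epsilon)$.*

### 5.2 Hardness with Small Weights

Training remains hard when large weights are not needed.

**Theorem 4.** *For every $H\ge1$ there is $c>0$ such that it is NP-hard to distinguish the following cases, for corpora with a collocation and sentences of length at most $4H+4$.*

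- *Some $H$-head model has all margins at least $1$, $\|\theta\|_{\rm ov}=O(K)$, and key-query entries $O(1)$.*
- *Every $H$-head model has nonpositive margin on at least a fraction $c$ of the samples.*

In the first case, values of size $O(K\log(K/\epsilon))$ give loss $\epsilon$. In the second, the loss is always at least $c\log2$.

### 5.3 Proof Sketch of Theorem 3

**Step 1 (Lemma 1).** We take $H+1$ contexts that differ only in containing $j=0,\dots,H$ copies of two shared tokens $A,B$, and we let their next tokens alternate. After clearing denominators, the logit difference is a polynomial of degree at most $H$ in $j$. Alternation fixes the sign of its top coefficient, which involves no values other than those of $A$ and $B$. The remaining tokens are free to make all earlier prefixes predictable.

**Step 2 (Proposition 1).** The top coefficients are coordinate differences of vectors in one affine space of dimension at most $H$. Extra constraints and a convexity argument cut this space down to a line, which gives a drawing.

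**Step 3 (Lemmas 3 and 4).** A constant number of constraints forces a ratio in the drawing to be squared. We connect $n$ such squaring steps by a weighted graph. The graph keeps a path of $n^{3/4}$ vertices after any small fraction of its weight is deleted, so a small constant loss forces $n^{3/4}$ successive squarings.

## 6 Conclusion

For a one-layer transformer with any fixed number of heads, NTP realizability is $\exists\mathbb R$-complete, and realizable corpora can require doubly exponential training time. Fast convergence must therefore come from assumptions beyond realizability, orthonormal embeddings, short sentences and a collocation. Our results are worst-case, and they concern the model without residual connections, positional encodings or a nonlinear feed-forward block. One extra head fits all our hard corpora with small weights. Whether a few extra heads make every realizable corpus efficiently trainable remains open.

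## Appendix A. Proof of Proposition 1

### A.1 The Corpus

The *public* tokens are:

- two tokens $A,B$;
- the labels of the order system;
- control labels $c_1,\dots,c_H$;
- a token $(q,\sigma)$ for each query $q$ and each $\sigma=(\sigma_2,\dots,\sigma_H)\in\{\pm1\}^{H-1}$.

For $H=1$ there is a single, empty, sign vector.

A *test* is a triple $(p,y,y')$, where $p=(q,\sigma)$ and $y,y'$ are distinct labels or control labels. A constraint $e=(y\succ_qy')$ receives the following tests for every $\sigma$, with $p=(q,\sigma)$:

- the test $(p,y,y')$;
- for each $h\ge2$, the test $(p,c_h,c_1)$ if $\sigma_h=1$, and $(p,c_1,c_h)$ otherwise.

Each test $(p,y,y')$ of each constraint has its own *private* tokens $s_j,s_j'$ for $j=0,\dots,H$. We call $(s_j,s'_j)$ *pair $j$* and read pair indices modulo $H+1$. The test contributes to $\mathcal C_e$ the $H+1$ sentences
$$s_j\,s_j'\;\underbrace{A\cdots A}_{j}\;\underbrace{B\cdots B}_{j}\;s_{j+1}\,s_{j+1}'\cdots s_{j+H}\,s_{j+H}'\;p\;y_j,\qquad j=0,\dots,H,\tag{2}$$
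where $y_j=y$ if $H-j$ is even and $y_j=y'$ otherwise.

The set $\mathcal C_0$ consists of $AB$, $BA$, the sentence $xx$ for every other public token $x$, and $s_j's_j$ for every private pair. Each token begins exactly one sentence, and the map from first to second tokens is an involution. The size bounds are immediate.

### A.2 Proof of Part 2

Fix $\theta$. For $p=(q,\sigma)$ define
$$\lambda_p^h=\frac{u^h_{A,p}}{u^h_{A,p}+u^h_{B,p}},\qquad f_p^h=\lambda^h_pv^h_A+(1-\lambda^h_p)v^h_B,\qquad f_p=\sum_hf^h_p.\tag{3}$$

**Lemma 1.** *If the last sample of each sentence of a test $(p,y,y')$ has margin at least $\gamma>0$, then $f_p[y]-f_p[y']\ge\gamma$.*

*Proof.* The last context of sentence $j$ has query $p$. It consists of a multiset independent of $j$, together with $j$ copies each of $A$ and $B$. Let $d(j)$ be its logit at $y$ minus its logit at $y'$. Dividing the numerator and denominator of head $h$ in (1) by $u^h_{A,p}+u^h_{B,p}$ gives
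$$d(j)=\sum_{h}\frac{j\delta_h+b_h}{j+\kappa_h},\qquad\delta_h=f_p^h[y]-f^h_p[y'],\tag{4}$$
where $b_h\in\mathbb R$ and $\kappa_h>0$ do not depend on $j$.

Thus $d(j)\prod_h(j+\kappa_h)$ is a polynomial of degree at most $H$, whose coefficient of $j^H$ is $\delta=\sum_h\delta_h$. Its $H$-th finite difference is $H!\,\delta$. The margins give $(-1)^{H-j}d(j)\ge\gamma$, so
$$H!\,\delta=\sum_{j=0}^H\binom Hj(-1)^{H-j}d(j)\prod_h(j+\kappa_h)\ge\gamma H^H\ge\gamma H!.$$
The first inequality keeps only the term $j=H$. ∎

All the vectors $f_p$ lie in the convex set
$$\mathcal P=\Big\{\textstyle\sum_h\big(\lambda^hv^h_A+(1-\lambda^h)v^h_B\big):\lambda\in[0,1]^H\Big\}.$$
Its affine hull $\mathcal A$ has dimension at most $H$. The coordinates of its points are at most $H\|\theta\|_{\rm ov}$ in absolute value. Define the linear map $\Psi(f)=(f[c_h]-f[c_1])_{h=2}^H$.

We may assume that some constraint is good. Let $q$ be a query with a good constraint. By Lemma 1, $\Psi(f_{(q,\sigma)})$ lies in the open orthant with signs $\sigma$, for every $\sigma$. Every nonzero linear functional is positive on one of these points, so their convex hull contains $0$ in its interior. This has two consequences, both trivial for $H=1$.

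First, $\Psi(\mathcal A)=\mathbb R^{H-1}$. Hence $\mathcal A\cap\Psi^{-1}(0)$ has dimension at most one, and we write it as $\{g^0+tg^1:t\in\mathbb R\}$. This set does not depend on $q$.

Second, some convex combination $g_q$ of the vectors $f_{(q,\sigma)}$ has $\Psi(g_q)=0$. Write $g_q=g^0+t_qg^1$.

Set $\ell_y(t)=g^0[y]+tg^1[y]$, and choose $t_q$ arbitrarily for the other queries. A good constraint $y\succ_qy'$ has gap $g_q[y]-g_q[y']$. This is at least $\gamma$, by Lemma 1 applied to every $\sigma$. It is at most $2H\|\theta\|_{\rm ov}$, since $g_q\in\mathcal P$. ∎

### A.3 Proof of Parts 1 and 3

We first show that a private pair can steer the prediction. For pair $j$ of a test $(p,y,y')$, list the following $m=H+7$ distinct tokens:
$$(k_1,\dots,k_m)=(s_j',\,A,\,B,\,s_{j+1},\dots,s_{j+H},\,p,\,y,\,y',\,s_j).$$
Put $P_{s_j}[k_i]=-(i-1)^2$ and $P_{s_j'}[k_i]=-(m-i)^2$. All other coordinates of both vectors equal $-m^2$. For $\tau\in[2,m-1]$ let
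$$\pi_\tau=\frac{m-\tau}{m-1}P_{s_j}+\frac{\tau-1}{m-1}P_{s_j'}.$$

**Lemma 2.** *If $\tau=i$ is an integer, then $\pi_\tau[k_i]$ exceeds all other coordinates by at least $1$. If $\tau=i+\frac12+\xi$ with $2\le i\le m-2$ and $|\xi|\le\frac14$, then $\pi_\tau[k_{i+1}]-\pi_\tau[k_i]=2\xi$, and both coordinates exceed all others by at least $1$.*

*Proof.* Expanding gives $\pi_\tau[k_i]=-(i-\tau)^2-(\tau-1)(m-\tau)$. Unlisted coordinates are smaller than $\pi_\tau[k_1]$. The first claim follows. In the second, $i$ and $i+1$ are within $3/4$ of $\tau$, all other integers are at least $5/4$ away, and $(5/4)^2-(3/4)^2=1$. ∎

We now construct a model with $G$ heads. For part 1, $G=H$.

**Values.** For each label $y$ of the system and each $h\ge2$, set
$$v^1_A[y]=\ell_y(1),\quad v^1_B[y]=\ell_y(0),\quad v_A^h[c_h]=2,\quad v_B^h[c_h]=-2.$$
Set $v^1_A[B]=v^1_B[A]=M+3$ and $v^1_B[B]=-1$. For every other public token $x$, set $v_x^1[x]=1$. The remaining entries of public values are zero.

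A private token $s$ has value $\Lambda P_s$ in every head, where $\Lambda$ is a sufficiently large constant multiple of $M$. All contexts of length one now have margin at least $1$.

**Attention weights.** Unspecified weights equal $1$. To give a pair *weight $w$ at $\tau$* under a query means to give its two tokens the weights $w\frac{m-\tau}{m-1}$ and $w\frac{\tau-1}{m-1}$. The pair then adds $w\Lambda\pi_\tau$ to the numerator of a head and $w$ to its denominator. To *aim* the pair at $k_i$ means to take $\tau=i$. Private tokens belong to a single test, so choices for different tests do not interact.

Under the queries $A,B,s_j,s_j'$, all heads use the same weights. The logit vector is then the sum of the numerators divided by a common denominator, and we compare these summed numerators.

*Query $A$.* In sentence $j\ge1$, the contexts are $s_js_j'A^i$ for $1\le i\le j$. Give pair $j$ weight $1$ at $\frac52+\xi$, where $2G\Lambda\xi=-(j-\frac12)(M+3)$. The numerator at $B$ minus that at $A$ is $(i-j+\frac12)(M+3)$. So $A$ beats $B$ for $i<j$, and $B$ beats $A$ for $i=j$.

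*Query $B$.* The contexts are $s_js_j'A^jB^i$ for $1\le i\le j$. Give pair $j$ weight $1$ at $\frac72+\xi$, where $2G\Lambda\xi=j(M+3)-j+\frac12$. The numerator at $s_{j+1}$ minus that at $B$ is $i-j+\frac12$, which has the required signs.

In both cases, a large $\Lambda/M$ ensures $|\xi|\le\frac14$. By Lemma 2, every other token trails by at least $G\Lambda-O(M)\ge1$.

For the private queries, note that contexts have $O(1)$ tokens and all values are $O(\Lambda)$. Let $w$ be a sufficiently large constant.

*Query $s_j$.* The next token is always $s_j'$. Give $s_j$ weight $w$. Its value then dominates and selects $s_j'$.

*Query $s_j'$.* Give pair $j$ weight $1$, aimed at the third token of sentence $j$. Give pair $j+1$ weight $w^2$, aimed at $p$. If $H\ge2$, give pair $j-1$ weight $w$, aimed at $s_{j+1}$. There are three cases.

- In sentence $j$, the context is pair $j$ alone, and the prediction is correct.
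- In sentence $j+1$, pair $j+1$ is present and dominates, giving $p$.
- In any other sentence, pair $j-1$ is present and pair $j+1$ is absent, giving $s_{j+1}$.

All three agree with (2).

*Query $p=(q,\sigma)$.* Put $\lambda^1=t_q$ and $\lambda^h=\frac12+\frac{\sigma_h}4$ for $h\ge2$. Set $u^h_{A,p}=\lambda^h$, $u^h_{B,p}=1-\lambda^h$ and $u^h_{p,p}=\frac12$. By (3),
$$f_p[y]=\ell_y(t_q),\qquad f_p[c_h]-f_p[c_1]=\sigma_h\quad(h\ge2).$$
Hence every test $(p,y,y')$ has $\delta=f_p[y]-f_p[y']\ge1$.

In head $h$, give each pair of the test weight $(h-\frac12)/(H+1)$ at $m-\frac32+\xi_h$. Then (4) holds with $\kappa_h=h$ and $b_h=-(2h-1)\Lambda\xi_h$. Define constants $\rho_h$ by the partial fraction expansion
$$\prod_{i=1}^H\frac{j-i+1/2}{j+i}=1+\sum_{h=1}^H\frac{\rho_h}{j+h}.$$
Choose $\xi_h$ so that $b_h=h\delta_h+\delta\rho_h$. This number is $O(M)$, so $|\xi_h|\le\frac14$. Substituting into (4),
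$$d(j)=\delta\prod_{i=1}^H\frac{j-i+1/2}{j+i}.$$
For $0\le j\le H$, this has sign $(-1)^{H-j}$ and absolute value at least a positive constant. In each head, the numerators at $y$ and $y'$ exceed all others by at least $\Lambda/2-O(M)\ge1$. Thus $y_j$ is predicted.

All attention weights lie between two positive constants, so every margin is at least a positive constant. Multiplying all values by a constant proves part 1.

For part 3, use $G=H+1$ heads. Take $\ell_y=0$ and $M=1$, omit the entries $\pm2$, and take all $\lambda^h=\frac12$. Only the query $p$ needs a new argument. Now all $\delta_h=0$, and partial fractions give constants $b_h$ such that
$$d(j)=\sum_{h=1}^{H+1}\frac{b_h}{j+h}=\frac{\prod_{i=1}^H(j-i+1/2)}{\prod_{i=1}^{H+1}(j+i)}.$$
The signs are again $(-1)^{H-j}$. ∎

## Appendix B. Proofs of Theorem 1, Proposition 2 and Theorem 2

### B.1 Membership and Proposition 2

After clearing the positive denominators in (1), the conditions "$u>0$ and every margin is at least $1$" form a polynomial-size system of integer polynomial inequalities in $2HK^2$ variables. The system is feasible exactly when the dataset is $H$-realizable. This proves membership in $\exists\mathbb R$.

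A nonempty subset of $\mathbb R^n$ defined by such a system of length $S'$ contains a point of norm at most $2^{(S')^{O(n)}}$ (Schaefer and Štefankovič, 2017, Corollary 3.1). Take such a point and multiply its values by $\log(K/\epsilon)$. This proves Proposition 2. ∎

### B.2 Hardness in Theorem 1

We use the following theorem of Mnëv (1988) and Shor (1991); see Matoušek (2014). *Given an orientation $\chi(i,j,k)\in\{+,-\}$ for every triple of a finite set, it is $\exists\mathbb R$-complete to decide whether some planar point set has these orientations.*

**Sorting the points.** A realizable $\chi$ has a convex hull vertex. Its elements can therefore be numbered $0,\dots,n$ so that $\chi(0,i,j)=+$ for $1\le i<j\le n$. We find such a numbering in polynomial time by trying each element as $0$. If none exists, we output the system of Example 1.

Given such a numbering, $\chi$ is realizable if and only if there are points $(X_i,Y_i)$, $1\le i\le n$, satisfying:

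> $(*)$ $X_1<\dots<X_n$, and for $i<j<k$, point $j$ is strictly below the chord from $i$ to $k$ if $\chi(i,j,k)=+$, and strictly above it otherwise.

To see this, put point $0$ of a realization at the origin. The other points lie in an open half-plane, so after a rotation they are $(a_i,b_i)$ with $a_i>0$. Set $(X_i,Y_i)=(b_i/a_i,1/a_i)$. Dividing each row $(1,a_i,b_i)$ by $a_i$ and cycling the columns preserves the signs of determinants. Also, $\chi(0,i,j)$ is the sign of $X_j-X_i$. This gives $(*)$. Conversely, translate a solution of $(*)$ so that all $Y_i>0$, and invert the map.

**The order system.** Use labels $1,\dots,n,\top,\bot$. Under a query $q_0$, require $n\succ\dots\succ1$ and $\top\succ\bot$. For each $i<j<k$, introduce a query $q_{ijk}$ with $\bot\succ\top$. Under it, require $i\succ j$ and $k\succ j$ if $\chi(i,j,k)=+$, and require $j\succ i$ and $j\succ k$ otherwise.

Suppose a drawing has positive gaps. The affine function $\ell_\top-\ell_\bot$ is positive at $t_{q_0}$ and negative at every other query. After translating and possibly reflecting $t$, we have $t_{q_0}=0$ and all other $t_q>0$. Write $\ell_i(t)=X_i+tY_i$. The $X_i$ are increasing. For $i<j<k$, choose $\lambda\in(0,1)$ with $X_j=\lambda X_i+(1-\lambda)X_k$. Then
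$$\ell_j(t)-\lambda\ell_i(t)-(1-\lambda)\ell_k(t)=t\big(Y_j-\lambda Y_i-(1-\lambda)Y_k\big).\tag{5}$$
Evaluating at $t_{q_{ijk}}$ gives $(*)$.

Conversely, assume $(*)$. Subtract a large multiple of $X$ from $Y$, so that $Y_1>\dots>Y_n$. This preserves $(*)$. Put
$$\ell_i(t)=X_i+tY_i,\qquad t_{q_0}=0,\qquad t_{q_{ijk}}=\frac{X_k-X_i}{Y_i-Y_k}>0.$$
At $t_{q_{ijk}}$ we have $\ell_i=\ell_k$, so (5) gives the required inequalities. Finally, take $\ell_\bot=0$ and $\ell_\top(t)=\epsilon-t$ for small $\epsilon>0$.

The system is thus drawable exactly when $\chi$ is realizable. Proposition 1 completes the proof. ∎

### B.3 Proof of Theorem 2

*Part 1.* Given positive margins, let $>_x$ sort the tokens by $v_x$, breaking ties arbitrarily. If $k>_xy$ for all $x$ in $X$, then $z_\theta(X)[k]\ge z_\theta(X)[y]$, a contradiction.

Conversely, let $r_x(k)$ be the rank of $k$ in $>_x$, with rank $1$ at the top, and set $v_x[k]=-3^{r_x(k)}$. Contexts $[x]$ and $[x,x]$ are then predicted correctly. Put $u_{q,q}=1$. For a sample $([x,q],y)$ with $x\ne q$, put $u_{x,q}=3^{r_q(y)-r_x(y)}$. Up to a common positive factor, the logit of $k$ is
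$$-3^{r_x(k)-r_x(y)}-3^{r_q(k)-r_q(y)}.$$
This equals $-2$ for $k=y$. For $k\ne y$, one exponent is at least $1$, so it is below $-3$.

*Part 2.* Membership was shown in B.1, and B.2 shows that drawability is $\exists\mathbb R$-hard. For each constraint $y\succ_qy'$, take a fresh token $s$ and the samples $([s,A,q],y)$ and $([s,B,q],y')$.

If both margins are positive, subtracting the two numerators shows that $u_{A,q}v_A-u_{B,q}v_B$ is larger at $y$ than at $y'$. Hence
$$\ell_y(t)=tv_A[y]-(1-t)v_B[y],\qquad t_q=\frac{u_{A,q}}{u_{A,q}+u_{B,q}}$$
is a drawing with positive gaps.

Conversely, take such a drawing with all $t_q\in(0,1)$. Set $v_A[y]=\ell_y(1)$, $v_B[y]=-\ell_y(0)$ and $v_q=0$. Set $u_{A,q}=t_q$, $u_{B,q}=1-t_q$ and $u_{s,q}=1$. For a constraint with gap $g$, put
$$v_s[y']=0,\qquad v_s[y]=g/2-t_q\big(\ell_y(1)-\ell_{y'}(1)\big),$$
and make the other coordinates of $v_s$ sufficiently negative. The numerator differences between $y$ and $y'$ on the two samples are $g/2$ and $-g/2$, as required. ∎

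## Appendix C. Proof of Theorem 3

### C.1 The Order System

Let $n=2^k$. There are three kinds of constraints.

The *reference constraints* use labels $o,C,D,E,F$ and queries $\alpha,\beta,\mu$:
$$\begin{aligned}
\alpha&:\quad D\succ o,\qquad C\succ E\succ o\succ F,\\
\beta&:\quad C\succ F\succ o,\qquad E\succ o\succ D,\\
\mu&:\quad F\succ E\succ o,\qquad D\succ C\succ o.
\end{aligned}$$

Each *vertex* $i\in\{0,\dots,n-1\}$ has labels $P_i,Q_i,S_i,R_i$ and queries $q_i,q_i'$. Its constraints place all four labels above $o$ under both $\alpha$ and $\beta$, and also require
$$\begin{aligned}
\alpha&:\quad P_i\succ D,\quad E\succ Q_i,\quad S_i\succ P_i,&\qquad q_i&:\quad F\succ o,\quad P_i\succ o\succ Q_i,\\
\beta&:\quad E\succ P_i,\quad Q_i\succ S_i,\quad R_i\succ E,&\qquad q_i'&:\quad F\succ o,\quad S_i\succ o\succ R_i.
\end{aligned}$$

Each *edge* $i<j$ has the single constraint $P_j\succ_\alpha R_i$.

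In a drawing that satisfies the reference constraints, $t_\alpha\ne t_\beta$. Without changing any gap, we normalize it so that $\ell_o=0$, $t_\alpha=0$ and $t_\beta=1$. Write $\ell_y(t)=(1-t)a(y)+tb(y)$. When $a(y),b(y)>0$, put $r(y)=a(y)/b(y)$. For such $y$ and $t>1$,
$$\ell_y(t)\text{ has the sign of }\ \frac t{t-1}-r(y).\tag{6}$$

**Lemma 3.** *The system is drawable. Every normalized drawing that satisfies the reference constraints and those of vertex $i$ has*
$$\frac{a(P_i)}{a(E)}>2,\qquad\frac{a(R_i)}{a(E)}>\Big(\frac{a(P_i)}{a(E)}\Big)^2.$$

*Proof.* For drawability, let $t_\mu=\frac12$, $x_0=12$ and $x_{i+1}=19x_i^2$. Choose the pairs $(a,b)$ as
$$E=(2,1),\quad F=(-1,5),\quad C=(3,6),\quad D=(11,-1),$$
$$P_i=(x_i,\tfrac12),\quad Q_i=(1,\tfrac1{3x_i}),\quad S_i=(2x_i,\tfrac1{4x_i}),\quad R_i=(18x_i^2,2).$$
All constraints under $\alpha,\beta,\mu$ hold. Since $1<r(P_i)<r(Q_i)$ and $1<r(S_i)<r(R_i)$, (6) provides suitable $t_{q_i},t_{q_i'}>1$. The function $\ell_F$ is positive there.

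For the inequalities, let $\lambda=t_\mu$. Since $a(F)<0<b(F)$, the function $\ell_F$ is positive only for $t>0$. Similarly, $\ell_D$ is positive only for $t<1$. Thus $0<\lambda<1$. The reference constraints give
$$\lambda b(F)>\ell_F(\lambda)>\ell_E(\lambda)>(1-\lambda)a(E),$$
$$(1-\lambda)a(D)>\ell_D(\lambda)>\ell_C(\lambda)>(1-\lambda)a(E)+\lambda b(F).$$
Hence $a(P_i)>a(D)>2a(E)$.

Under $q_i$, the constraint $F\succ o$ forces $t_{q_i}>0$, and then $o\succ Q_i$ forces $t_{q_i}>1$. By (6), $r(Q_i)>r(P_i)$. In the same way, $r(R_i)>r(S_i)$. Therefore
$$a(R_i)>r(S_i)b(E)>\frac{a(P_i)b(E)}{b(Q_i)}=\frac{a(P_i)b(E)r(Q_i)}{a(Q_i)}>\frac{a(P_i)b(E)r(P_i)}{a(E)}>\frac{a(P_i)^2}{a(E)}.\qquad∎$$

### C.2 A Long Path Survives

Write vertices as $k$-bit strings, with the most significant bit first. An edge has *level $s$* if its endpoints first differ in bit $s$. Give such an edge weight $2^{s+1}$. There are $2^{2k-s-1}$ edges of level $s$, so each level has total weight $n^2$.

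Sampling an edge by weight is equivalent to the following procedure. Choose a uniform level $s$ and a uniform prefix $\nu$ of length $s-1$. Then choose independent uniform extensions $i$ of $\nu0$ and $j$ of $\nu1$.

**Lemma 4.** *After deleting at most a fraction $0.003$ of the edge weight, there remains an increasing path with at least $n^{3/4}$ vertices.*

*Proof.* Let $\psi(i)$ be the number of vertices on a longest remaining increasing path ending at $i$, and let $d=\max_i\psi(i)$. Every edge $i<j$ with $\psi(i)\ge\psi(j)$ was deleted. Let $\epsilon_\nu$ be the probability of this inequality given the prefix $\nu$. Then $\mathbb E\,\epsilon_\nu\le0.003$.

For a fixed $\nu$, let $p_0,p_1$ be the distributions of $\psi(i),\psi(j)$. Put $\bar p=\min(p_0,p_1)$ and $\omega_\nu=\sum_x\bar p(x)$. By independence,
$$\epsilon_\nu\ge\sum_{x\ge x'}\bar p(x)\bar p(x')\ge\omega_\nu^2/2.$$

Let $Z$ be a uniform vertex. Given $Z_{<s}=\nu$, the best guess of $Z_s$ from $\psi(Z)$ errs with probability $\omega_\nu/2$. By Jensen's inequality, this error averages to at most $\sqrt{0.003/2}<0.04$ over $s$ and $\nu$.

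The binary entropy of $0.04$ is less than $\frac14$ bit. Writing $\mathrm{Ent}$ for entropy in bits, Fano's inequality and concavity give
$$\mathrm{Ent}(Z\mid\psi(Z))=\sum_{s=1}^k\mathrm{Ent}(Z_s\mid Z_{<s},\psi(Z))\le k/4.$$
Hence $\log_2d\ge\mathrm{Ent}(\psi(Z))=k-\mathrm{Ent}(Z\mid\psi(Z))\ge3k/4$. ∎

### C.3 Completing the Proof

Apply Proposition 1 to the order system, so that $K=\Theta(n^2)$. Include $\mathcal C_0$ once, and repeat $\mathcal C_e$ as follows:

- $kn^2$ times for a reference constraint;
- $kn$ times for a vertex constraint;
- $2^{s+1}$ times for an edge of level $s$.

The corpus has $O(kn^2)=O(K\log K)$ sentences and samples. Parts 1 and 3 of the theorem follow from Lemma 3 and Proposition 1.

Suppose $\mathcal L(\theta)\le c$. A sample with margin below $1$ has loss above $\log(1+e^{-1})$. For a sufficiently small constant $c$, there are therefore at most $kn^2/1000$ such samples, counted with multiplicity.

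Apply part 2 of Proposition 1 with $\gamma=1$, and normalize the resulting drawing. By the choice of multiplicities:

- all reference constraints are good;
- at most $n/1000$ vertices have a constraint that is not good;
- edges that are not good carry at most a fraction $0.001$ of the weight.

Delete these edges and all edges that touch these vertices. A randomly chosen endpoint of a random edge is a uniform vertex, so at most a fraction $0.003$ of the weight is deleted.

By Lemma 4, a path $i_1<\dots<i_d$ remains with $d\ge n^{3/4}$. Along it, $a(P_{i_{j+1}})>a(R_{i_j})$. Lemma 3 and induction give
$$a(R_{i_d})/a(E)>2^{2^d}.$$
Both $a(E)$ and $a(R_{i_d})$ are gaps of good constraints, so they lie in $[1,2H\|\theta\|_{\rm ov}]$. Thus $\|\theta\|_{\rm ov}\ge2^{2^d}/(2H)$. Since $d=\Omega(K^{3/8})$, this is at least $2^{2^{K^{1/3}}}$ for all large $k$. ∎

## Appendix D. Proof of Theorem 4

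A two-coloring *splits* a set if the set receives both colors. Håstad (2001) proved the following for every $\epsilon>0$. *Given a family of four-element sets, it is NP-hard to distinguish whether some two-coloring splits all of them or every two-coloring splits at most a fraction $7/8+\epsilon$.* Take $\epsilon=1/40$ and an instance with $N$ sets covering the elements $1,\dots,n$.

We can force $t_{q_2}$ to lie strictly between $t_{q_1}$ and $t_{q_3}$ using four fresh labels. Require $y\succ y'$ under $q_1$ and the reverse under $q_2,q_3$. Require $z\succ z'$ under $q_3$ and the reverse under $q_1,q_2$. Positive gaps make $t_{q_1}$ and $t_{q_3}$ the two strict extremes. Conversely, for integer positions in such an order, lines of slopes $0$ and $\pm2$ that cross at the midpoints of consecutive positions give gaps of at least $1$.

Introduce a query for each element and a pivot query $q_*$. For each set $\{i_1,i_2,i_3,i_4\}$, introduce queries $q,q'$. Force $q$ between $i_1$ and $i_2$, force $q'$ between $i_3$ and $i_4$, and force $q_*$ between $q$ and $q'$. Proposition 1 gives a corpus with $\Theta(N)$ tokens and samples.

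Suppose a coloring splits every set. Put $t_{q_*}=0$, and $t_i=\pm2i$ according to the color of $i$. In each set, some element of $\{i_1,i_2\}$ and some element of $\{i_3,i_4\}$ have opposite colors. Place $q$ at distance $1$ from the first, toward the other member of its pair. Place $q'$ in the same way next to the second. All betweenness conditions hold. After mapping $[-2n,2n]$ onto $[\frac14,\frac34]$, part 1 of Proposition 1 applies with $M=O(n)=O(K)$.

Now suppose every coloring leaves at least $N/10$ sets unsplit, and fix any $\theta$. If no margin is positive, we are done. Otherwise apply part 2 of Proposition 1 with $\gamma$ equal to the smallest positive margin. Color $i$ according to whether $t_i>t_{q_*}$. If all constraints of a set are good, it has elements strictly on both sides of $t_{q_*}$ and is split. Each unsplit set therefore contributes its own sample of nonpositive margin. These form at least a constant fraction of the $O(N)$ samples. ∎
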